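# THE COST OF A SCALE FREE IDEAL PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Christianson's ideal penalty function has unit curvature normal to the constraints, so its conditioning depends on the units of the target function. We ask what it costs to remove this dependence, for problems with $p$ independent equality constraints and $d$ degrees of freedom. With $\min(d,p+1)$ extra Hessian-vector products we obtain a locally exact penalty function which is linear in the target, and which has the condition number of the reduced Hessian at every strict second order minimum.

Conversely, take any rule for forming locally exact penalty functions which equal the target on the constraints and depend smoothly on the problem. Suppose that it is either homogeneous in the target or as well conditioned as ours. If $p$ is large enough in terms of $d$, then every deterministic procedure for evaluating it needs, in the worst case, more than $d/2$ extra gradient evaluations or Hessian-vector products. It needs $d$ of them when $d$ is twice or four times a prime power, although $d-1$ suffice for odd $d\ge3$. The obstruction is topological.

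**Key Words.** Conditioning, constrained optimization, differentiable penalty function, Hessian-vector products, homotopy fixed points, lower bounds.

**1. Introduction and Notation.** We study the problem

$$\text{Minimize } f(u) \text{ subject to } k(u)=0, \qquad \dim(k)=p,\quad \dim(u)=d+p$$

where $d,p\ge1$ and $f,k$ are infinitely differentiable on $\mathbb R^{d+p}$. Let $g$ be the gradient of $f$, let $N$ be the Jacobian of $k$, and put $L(u,\lambda)=f(u)-\lambda'k(u)$. Call $u$ *regular* if $N$ has full rank there, and let $\mathcal M$ be the set of regular feasible points. At a regular point put

$$\hat N=N'(NN')^{-1},\quad P=\hat NN,\quad Q=I-P,\quad \lambda^*=\hat N'g,\quad n=\hat Nk,\quad m=u-n$$

Let $W$ be the Hessian of $L$ in its first argument at $(u,\lambda^*)$. The *reduced Hessian* is the restriction of the form $W$ to the null space of $N$. A point of $\mathcal M$ is a *strict second order minimum* if $Qg=0$ and the reduced Hessian is positive definite.

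Christianson (Ref. 1, proof of Theorem 2.1) shows that $\phi=L(m,\lambda^*)+\frac12n^2$ satisfies

$$\phi=f,\quad \nabla\phi=Qg \ \text{ on }\mathcal M,\qquad \nabla^2\phi=QWQ+P\ \text{ where also } Qg=0 \tag{1}$$

No parameter has to be estimated, but a choice of units is hidden in $\phi$. For $f=\frac12su_1^2$ and $k=u_2$ we get $\phi=\frac12(su_1^2+u_2^2)$, whose condition number is unbounded as $s$ varies. We ask how cheaply this can be remedied.

Fix $d$ and $p$. A *penalty rule* assigns to each problem a function $\Phi$ on its regular points, in such a way that:

(i) $\Phi=f$ on $\mathcal M$, and a point of $\mathcal M$ is a strict second order minimum *iff* $\nabla\Phi=0$ and $\nabla^2\Phi$ is positive definite there;

(ii) if $f,k$ depend smoothly on finitely many further parameters, then $\Phi$ is $C^3$ jointly in $u$ and these parameters.

The rule is *scale free* if replacing $f$ by $sf$, for $s>0$, replaces $\Phi$ by $s\Phi$.

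Differentiating $\Phi=f$ twice along curves in $\mathcal M$ shows that, at a strict second order minimum, $\nabla^2\Phi$ restricts to the reduced Hessian. Its condition number is therefore at least that of the reduced Hessian. The rule is *optimally conditioned* if the two are always equal.

A *probe* is either an evaluation of $f,k,g,N$ at one point, or the multiplication of one vector by the Hessians of $f$ and of every $k_i$ at one point. Such products are supplied by reverse accumulation (Ref. 2). We make no charge for $f,k,g,N$ at $u$ and $m$, the two points used by $\phi$.

A rule has *cost* at most $q$ if some deterministic procedure always obtains $\Phi(u)$ from $u$, these free values, and at most $q$ probes. Each probe may depend in any way on the earlier answers, so branching and pivoting are allowed.

Let $c(d,p)$ be the least cost of a penalty rule which is scale free or optimally conditioned. Our upper bounds are attained by rules with both properties. The main result, Theorem 4.1, is that $d/2<c(d,p)\le d$ once $p$ is large in terms of $d$.

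**2. Optimally Conditioned Penalty Functions.** Suppose that the unit normal curvature in (1) is replaced by an average of tangential curvatures. It then scales with $f$, and lies between the extreme eigenvalues of the reduced Hessian. This leads to the following construction.

**Theorem 2.1.** Let $B$ be a smooth function of the full rank matrix $N$, whose values are symmetric positive semi-definite matrices with $NB=0$, $\operatorname{tr}B=1$ and rank at most $q$. Then

$$\Phi=L(m,\lambda^*)+\tfrac12\mu n^2,\qquad \mu=\operatorname{tr}(BW)$$

is an optimally conditioned penalty rule which is linear in $f$ and has cost at most $q$.

**Proof.** Smoothness and linearity are clear. Write $B=\sum_{j\le q}z_jz_j'$, so that $Nz_j=0$ and $\sum z_j'z_j=1$. Then $\mu=\sum z_j'Wz_j$, which takes $q$ probes. This also shows that $\mu$ lies between the extreme eigenvalues of the reduced Hessian.

Now $\Phi=\phi+\frac12(\mu-1)n^2$, and on $\mathcal M$ the vector $n$ vanishes and has Jacobian $P$. So (1) holds for $\Phi$ with the Hessian changed to $QWQ+\mu P$. Both (i) and optimal conditioning follow. **QED.**

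**Corollary 2.1.** We always have $c(d,p)\le\min(d,p+1)$. If $d\ge3$ is odd then $c(d,p)\le d-1$. One probe suffices in the cases

$$d=1;\qquad p=1 \text{ and } d \text{ odd};\qquad (d,p)=(5,2);\qquad (d,p)=(5,3) \tag{2}$$

**Proof.** The choice $B=Q/d$ has rank $d$. If $J$ projects onto the first $p+1$ coordinates, then $QJQ\ne0$ because the normal space has dimension $p$. Dividing by the trace gives a choice of rank at most $p+1$.

In the cases (2) there is a multilinear cross product of $p$ vectors in $\mathbb R^{d+p}$ (Ref. 3). Applied to the rows of $N$ it gives $z$ with $Nz=0$ and $z'z=\det(NN')$. Take $B=zz'/z'z$.

For odd $d\ge3$, the unit sphere of traceless symmetric $d\times d$ matrices has a null-homotopic self-map which commutes with conjugation by $SO(d)$ (Ref. 4, pp. 716–717; see Ref. 5, Section 2). Since $-I$ acts trivially, it commutes with $O(d)$. It therefore acts on the corresponding sphere bundle over the Grassmannian of $d$-planes in $\mathbb R^{d+p}$.

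A section over one skeleton of the Grassmannian, once composed with this map, extends over the next skeleton. So there is a global section, which we may take to be smooth. Let $T$ be its value at the null space of $N$, extended by zero on the normal space. Then $T$ has between $1$ and $d-1$ positive eigenvalues. Take $B=\chi(T)/\operatorname{tr}\chi(T)$, where $\chi$ is smooth, zero on $(-\infty,0]$ and positive elsewhere. **QED.**

**3. From Penalty Rules to Matrix Fields.** We next show that every scale free or optimally conditioned rule gives rise to a matrix like $B$.

Write $U\in SO(d+p)$ as $(Z\ \ Y)$, where $Z$ has $d$ columns, and let $y$ be the first column of $Y$. For a symmetric $d\times d$ matrix $S$, apply a given rule to

$$f(u)=\tfrac12u'ZSZ'u,\qquad k(u)=Y'u \tag{3}$$

and put $F(U,S,t)=\Phi(ty)$. By (ii), $F$ is $C^3$. Let the symmetric matrix $\Gamma(U,s,t)$ be the gradient of $F$ with respect to $S$ at $S=sI$.

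Let $R\in SO(d)$ act by $R\cdot U=(ZR'\ \ Y)$. Problem (3) is unchanged when $(U,S)$ is replaced by $(R\cdot U,RSR')$. Hence

$$\Gamma(R\cdot U,s,t)=R\,\Gamma(U,s,t)R',\qquad \operatorname{tr}\Gamma(U,s,t)=\partial_sF(U,sI,t) \tag{4}$$

**Lemma 3.1.** If the rule has cost at most $q$, then the quadratic form $\Gamma(U,s,t)$ vanishes on a subspace of codimension at most $q$.

**Proof.** At $u=ty$ we have $m=0$. Both $f$ and $g$ vanish at $u$ and at $m$, so the free values do not depend on $S$. An evaluation at a point $v$, or a product with a vector $v$, depends on $S$ only through $SZ'v$.

Let $v_1,v_2,\dots$ be the points or vectors used when $S=sI$, and let $w$ be orthogonal to every $Z'v_j$. By induction on $j$, the procedure makes the same probes and receives the same answers when $S=sI+\epsilon ww'$. So $F$ does not depend on $\epsilon$, and $w'\Gamma w=0$. **QED.**

Call a rule *rotation invariant* if it assigns $\Phi\circ V$ to $(f\circ V,k\circ V)$ for every rotation $V$. This holds for $\phi$, and for Theorem 2.1 with $B=Q/d$. Within this class the cost $d$ cannot be reduced, even if we ask only for bounded conditioning.

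**Theorem 3.1.** For a rotation invariant penalty rule of cost less than $d$, the condition number of $\nabla^2\Phi(0)$ is unbounded over the problems (3) with $S=sI$, $s>0$.

**Proof.** Invariance makes $F$ independent of $U$, so by (4) $\Gamma$ is a multiple of $I$. By Lemma 3.1 it is zero. Thus $F(U,sI,t)$ does not depend on $s$, and neither does the curvature of $\Phi$ along $y$ at the origin. The tangential curvature is $s$. **QED.**

From now on we assume no invariance. Let $X_q$ be the space of symmetric positive semi-definite $d\times d$ matrices with trace $1$ and rank at most $q$. The group $SO(d)$ acts on it by conjugation.

**Lemma 3.2.** If $c(d,p)\le q$, then there is a continuous $SO(d)$-equivariant map $\beta:SO(d+p)\to X_q$.

**Proof.** For $S=sI$ with $s>0$, the origin is a strict second order minimum of (3). So at $t=0$ we have $F=\partial_tF=0$, and $h(U,s)=\partial_t^2F$ is positive.

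For a scale free rule $h(U,s)=s\,h(U,1)$. The same holds for an optimally conditioned rule, since then $\nabla^2\Phi(0)=sI$. By (4) and Taylor's theorem,

$$\operatorname{tr}\Gamma(U,1,t)=\tfrac12h(U,1)t^2+o(t^2)$$

uniformly on the compact set $SO(d+p)$. Fix $t$ so that this trace is positive for every $U$.

Let $\Gamma_+$ be the positive part of $\Gamma(U,1,t)$. It is continuous in $U$ and nonzero. It is equivariant by (4), and has rank at most $q$ by Lemma 3.1. Put $\beta=\Gamma_+/\operatorname{tr}\Gamma_+$. **QED.**

**Theorem 3.2.** We have $c(d,p)=1$ in the cases (2), and $c(d,p)\ge2$ otherwise.

**Proof.** Since $X_0$ is empty, $c(d,p)\ge1$. Suppose that $c(d,p)=1$ and $d\ge2$. Then $Z\beta(U)Z'$ depends only on $Y$, and its range is a line orthogonal to the columns of $Y$.

The Stiefel manifold of all such $Y$ is simply connected, so this line is spanned by a unit vector depending continuously on $Y$. By the theorem of Eckmann and Whitehead (Refs. 6, 7), an orthonormal $p$-frame in $\mathbb R^{d+p}$ can be extended continuously by one vector only in the cases (2). Corollary 2.1 gives the converse. **QED.**

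**4. Many Constraints.** We now rule out the map $\beta$ when $2q\le d$ and $p$ is large. The usual Borsuk–Ulam method looks for a group of prime power order with no fixed point in $X_q$. For odd $d$ there is no such group, since every subgroup of $SO(d)$ of prime power order preserves a line. We show instead that fixed points for the different 2-subgroups cannot be chosen coherently. The combinatorial part comes first.

A *forest* on a finite set is a family of nonempty subsets with the following properties. It contains the singletons; any two members are nested or disjoint; and each member other than a singleton is the disjoint union of two members of equal size. The maximal members are its *roots*. The members inside a root form a complete binary tree.

Let $\mathcal F$ be the set of forests on $\{1,\dots,d\}$, ordered by inclusion. A *flag* is a chain $\xi=(\sigma_0<\dots<\sigma_j)$ in $\mathcal F$. We write $\partial\xi$ for its simplicial boundary, taken to be zero when $j=0$.

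For a nonempty set $C$ of indices, let $b_C\in\mathbb R^d$ be the mean of the corresponding coordinate vectors. In the exterior algebra of $\mathbb R^d$, let $\Lambda(\sigma,w)$ be the span of the products

$$b_{C_1}\wedge\dots\wedge b_{C_r},\qquad r\ge0,\quad C_i \text{ distinct roots of }\sigma,\quad \textstyle\sum|C_i|\le w$$

We call $\sum|C_i|$ the *weight* of the product. If $\sigma\le\tau$ then each root of $\tau$ is a union of roots of $\sigma$, so $\Lambda(\tau,w)\subseteq\Lambda(\sigma,w)$.

Let $\delta$ be contraction with $(1,\dots,1)$. On a product of vectors which each have coordinate sum one, $\delta$ gives the alternating sum of the products with one factor omitted.

**Lemma 4.1.** Let $2q\le d$. There is no function $\gamma$ on flags such that $\gamma(\xi)\in\Lambda(\sigma_0,q)$ has exterior degree $j+1$ and

$$\delta\gamma(\xi)=1 \ \text{ for } j=0,\qquad \delta\gamma(\xi)=\gamma(\partial\xi)\ \text{ for } j\ge1$$

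**Proof.** Let $\mathcal C_w$ be the space of functions $\omega$ on flags with $\omega(\xi)\in\Lambda(\sigma_0,w)$. Give $\omega$ degree $i$ if $\omega(\xi)$ always has exterior degree $j-i$, and put

$$(D\omega)(\xi)=\omega(\partial\xi)+(-1)^i\delta\omega(\xi)$$

Then $D^2=0$, and the permutations of $\{1,\dots,d\}$ act on the complex $\mathcal C_w$. The complex $\mathcal C_0$ is the ordinary real cochain complex of $\mathcal F$.

A function $\gamma$ as in the statement has degree $-1$, and $D\gamma$ is the constant 0-cochain $-1$. By averaging we may take $\gamma$ to be invariant. This constant is not a coboundary in $\mathcal C_0$. So it suffices to show, for $1\le w\le q$, that the invariant part of $\mathcal C_w/\mathcal C_{w-1}$ has zero cohomology.

*Splitting the quotient.* The operator $\delta$ lowers weight. When a product of roots of $\tau$ is expanded in the roots of $\sigma\le\tau$, every term has lower weight unless all the factors are already roots of $\sigma$.

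The quotient therefore has one summand for each forest $\alpha$ on a subset $A$ of size $w$. Up to a shift of degree, this summand is the relative cochain complex

$$C^*(\mathcal F_\alpha,\mathcal F'_\alpha;\epsilon_\alpha)$$

Here $\mathcal F_\alpha$ consists of the forests containing $\alpha$, and $\mathcal F'_\alpha$ of those in which some root of $\alpha$ is no longer a root. The line $\epsilon_\alpha$ is spanned by the product of the $b_C$ over the roots of $\alpha$. The stabilizer of $\alpha$ acts on it by the sign of the induced permutation of roots.

Since $\mathcal F_\alpha$ has a least element, it is contractible. Taking invariants is exact over $\mathbb R$. So we must show that the reduced cohomology of $\mathcal F'_\alpha$, with coefficients $\epsilon_\alpha$, has no nonzero invariants under the stabilizer.

*Describing $\mathcal F'_\alpha$.* A *move* adds to $\alpha$ a set $C\cup E$, called its *top*, where $C$ is a root of $\alpha$ and $|E|=|C|$. In an *internal* move, $E$ is another root of $\alpha$. In an *external* move, $E$ is disjoint from $A$ and carries a specified complete binary tree, whose members are also added.

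Every $\sigma\in\mathcal F'_\alpha$ contains a move. Indeed, let $C$ be a smallest root of $\alpha$ which is not a root of $\sigma$, and let $E$ be its sibling in $\sigma$. If $E$ meets a root $C'$ of $\alpha$, then $C'\subseteq E$, for otherwise $C'$ would contain $C\cup E$. The choice of $C$ then forces $C'=E$.

Distinct moves in $\sigma$ have disjoint tops. For a top strictly contains a root of $\alpha$, and so cannot lie within either half of another top; and within $\sigma$ a top determines its move. Conversely, any set of moves with disjoint tops can be made together.

Let $\Sigma$ be the simplicial complex whose simplices are the sets of moves with disjoint tops. Send $\sigma$ to the forest consisting of $\alpha$, the singletons and the moves in $\sigma$. This is an order preserving retraction of $\mathcal F'_\alpha$ onto the face poset of $\Sigma$, and it never increases $\sigma$. It is therefore a homotopy equivalence, and it commutes with the stabilizer.

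*Taking invariants.* Suppose that a simplex of $\Sigma$ includes an internal move. Exchange the two roots of that move by an isomorphism of their trees. This fixes every vertex of the simplex and acts as $-1$ on $\epsilon_\alpha$. So every invariant cochain vanishes on the simplex, and we may restrict to the subcomplex of external moves.

A simplex of this subcomplex determines a set of roots of $\alpha$. Every set of roots occurs, because $d-w\ge w$. The permutations of the complement of $A$ act trivially on $\epsilon_\alpha$. They act transitively on the simplices with a given set of roots, and preserve the orientation given by an ordering of those roots.

Their invariants thus form the augmented cochain complex of a full nonempty simplex, which is exact. It remains exact on taking invariants under the whole stabilizer. **QED.**

To connect this with $\beta$ we quote three results. Fix a prime $\ell$, and replace spaces by their singular complexes where necessary. For a finite group $G$, let $EG$ be a contractible free $G$-complex. The *homotopy fixed point space* of a $G$-space $X$ is $X^{hG}=\operatorname{Map}_G(EG,X)$.

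(A) (Ref. 8.) The $\ell$-completion $X\to X^\wedge$ is natural, preserves weak equivalences, and is bijective on components. It is a weak equivalence if the components of $X$ are nilpotent and their homotopy groups are finite $\ell$-groups. The space $X^\wedge$ is the limit of a natural tower of fibrations $X^{(s)}$. If $X$ is a finite complex, each $X^{(s)}$ has finitely many components and finite homotopy groups.

(B) (The generalized Sullivan conjecture, proved in Refs. 9, 10.) If $K$ is a finite $\ell$-group and $X$ is a finite $K$-complex, then the natural map $(X^K)^\wedge\to(X^\wedge)^{hK}$ is a weak equivalence.

(C) (Ref. 11.) If $X$ is a finite simply connected complex, then the space of based maps into $X^\wedge$, from any connected infinite loop space with torsion fundamental group, is weakly contractible. Ref. 11 states this for the profinite completion, of which $X^\wedge$ is a factor.

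**Lemma 4.2.** Let $2\le q\le d$ and $X=X_q$. Suppose that continuous equivariant maps $SO(d+p)\to X$ exist for infinitely many $p$. Then for every prime $\ell$ and every finite $G\subset SO(d)$ there is a $G$-map $EG\to X^\wedge$.

**Proof.** The set $X$ is compact and semialgebraic, so it can be triangulated as a finite $G$-complex. The map $T\mapsto TT'$ identifies it with the quotient by $O(q)$ of the unit sphere of $d\times q$ matrices. The orbit of a rank one matrix is connected, so the quotient map is onto on fundamental groups (Ref. 12, Corollary II.6.3). Hence $X$ is simply connected.

The standard inclusions $SO(d+p)\subset SO(d+p+1)$ are equivariant, so the given maps exist for all $p$. Each space

$$\operatorname{Map}_G\big(SO(d+s),X^{(s)}\big)$$

is thus nonempty. It has finitely many components, by (A) and obstruction theory, because $SO(d+s)$ is a finite free $G$-complex. These spaces form a tower of fibrations, so their limit is nonempty. We obtain a $G$-map $SO\to X^\wedge$, where $SO$ is the union of the groups $SO(d+s)$.

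This map is a fixed point of $G$ in $\operatorname{Map}(SO,X^\wedge)$, and so gives a homotopy fixed point. By Bott periodicity $SO$ is a connected infinite loop space, and its fundamental group has order two. By (C), the inclusion of the constant maps

$$X^\wedge\to\operatorname{Map}(SO,X^\wedge)$$

is a weak equivalence. It is equivariant, so it induces a weak equivalence of homotopy fixed point spaces. Hence $(X^\wedge)^{hG}$ is nonempty. **QED.**

**Theorem 4.1.** For every $d$ there is $p_0$ such that, for all $p\ge p_0$:

(a) $d/2<c(d,p)\le d$;

(b) $c(d,p)=d$ if $d=2\ell^a$ or $d=4\ell^a$, where $\ell$ is prime and $a\ge0$.

**Proof.** Corollary 2.1 gives the upper bound, and Theorem 3.2 covers $d\le3$. Let $d\ge4$.

(a) Put $q=\lfloor d/2\rfloor$ and $X=X_q$, and suppose that $c(d,p)\le q$ for infinitely many $p$. Take $\ell=2$, and let $G$ be the group of signed permutation matrices with determinant one. Lemmas 3.2 and 4.2 give a $G$-map $EG\to X^\wedge$.

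For $\sigma\in\mathcal F$, let $K_\sigma\subset G$ consist of the matrices whose underlying permutation preserves $\sigma$ and maps each root onto itself. The automorphism group of a complete binary tree is a 2-group which is transitive on the leaves. So $K_\sigma$ is a 2-group, transitive on each root. Also $K_\sigma\subseteq K_\tau$ when $\sigma\le\tau$, since the new members of $\tau$ are unions of roots of $\sigma$.

Let $V_\sigma$ be the fixed set of $K_\sigma$ in $X$. The even sign changes force its elements to be diagonal, and transitivity forces the diagonal to be constant on each root. We may thus identify $V_\sigma$ with the union of the simplices in $\mathbb R^d$ with vertices $b_C$, taken over sets of roots of total size at most $q$. Each $V_\sigma$ is a subcomplex of the barycentric subdivision of the standard simplex, and we use this triangulation.

Our $G$-map belongs to all the spaces $\operatorname{Map}_{K_\sigma}(EG,X^\wedge)$, so their homotopy limit over $\mathcal F$ is nonempty. By (B), so is the homotopy limit of the spaces $V_\sigma^\wedge$.

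Fix $r\ge1$. Let $M_\sigma$ be the simplicial set of formal combinations of simplices of $V_\sigma$, with coefficients in $\mathbb Z/2^r$ which sum to one. It is either empty or isomorphic to a simplicial abelian group whose homotopy groups are finite 2-groups. So by (A) the second of the natural maps

$$V_\sigma^\wedge\to M_\sigma^\wedge\leftarrow M_\sigma$$

is a weak equivalence. Hence the homotopy limit of the $M_\sigma$ is nonempty.

The maps between the $M_\sigma$ are inclusions. A point of their homotopy limit is therefore a simplicial map, defined on the nerve of $\mathcal F$, which takes each flag $\xi$ into $M_{\sigma_0}$. On normalized chains this gives an augmentation preserving chain map, modulo $2^r$, which takes $\xi$ to a chain in $V_{\sigma_0}$.

The conditions on such a chain map form a finite system of integer linear equations, independent of $r$. This system is soluble modulo every $2^r$. It is therefore soluble over $\mathbb Q$, since otherwise an integer combination of the equations would equate zero to a nonzero integer.

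Take a rational solution, and replace each simplex $[v_0,\dots,v_j]$ by $v_0\wedge\dots\wedge v_j$. This turns the boundary into $\delta$, and takes chains in $V_\sigma$ into $\Lambda(\sigma,q)$. The result contradicts Lemma 4.1.

(b) Put $X=X_{d-1}$, and suppose that $c(d,p)<d$ for infinitely many $p$. Let $\nu=\ell^a$. Let $K\subset U(\nu)\subset SO(2\nu)$ be the $\ell$-group generated by the cyclic shift of coordinates and the diagonal matrices of $\ell^2$-th roots of unity.

The complex coordinate lines are inequivalent irreducible real representations of the diagonal subgroup, and the shift permutes them transitively. So $K$ is irreducible on $\mathbb R^{2\nu}$, and the only symmetric matrices which it fixes are multiples of $I$.

If $d=2\nu$ then $X^K$ is empty. By (B) so is $(X^\wedge)^{hK}$, contrary to Lemmas 3.2 and 4.2.

If $d=4\nu$, let $K\times K$ act on two blocks of size $2\nu$. Its fixed set in $X$ consists of two points, the normalized projections onto the blocks. Let $G\subset SO(d)$ be generated by $K\times K$ and the exchange of the blocks. By (A) and (B), the space $\operatorname{Map}_{K\times K}(EG,X^\wedge)$ has two components, and by naturality the exchange swaps them. But the $G$-map given by Lemmas 3.2 and 4.2 is a point of this space which the exchange fixes. **QED.**

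Part (b) covers every even $d\le22$. The strict lower bound in (a) cannot be raised by one for all $d$, since $c(3,p)=2$ for $p\ge2$.

**5. Other Approaches.** Fletcher's penalty function (Ref. 13) is exact when its parameter exceeds a threshold which depends on the problem. The same is true of its recent treatments (Refs. 14, 15), and of the constraint dissolving functions of Ref. 16. Christianson's function has no such threshold, and Theorem 2.1 is a small modification of it, using the familiar device of scaling by a Rayleigh quotient. Lemma 3.1 is the standard adversary argument for matrix-vector products. We know of no earlier lower bound on the cost of a scale free or optimally conditioned penalty function.

The closest earlier work is topological. Dol'nikov and Karasev (Ref. 17, Theorem 2) prove that, for $d=2\ell^a$, a continuous field of quadratic forms on the $d$-planes of a large enough space is somewhere a multiple of the identity. The group $K$ in part (b) is a finite version of theirs, and they also describe 2-groups by binary trees. As they observe, their conclusion fails for odd $d$. That failure is what we used in Corollary 2.1, following Refs. 4 and 5.

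Section 4 shows what survives in every dimension $d\ge4$: *in a large enough space, the greatest eigenvalue of such a field somewhere has multiplicity more than $d/2$.* Otherwise we could subtract the $(\lfloor d/2\rfloor+1)$-th greatest eigenvalue, take the positive part and normalize, obtaining a forbidden map $\beta$.

Section 4 also extends their theorem to $d=4\ell^a$, and to fields which depend on a frame of the normal space as well as on the plane. The latter extension is needed because a penalty rule sees the individual constraints. A similar exceptional role of twice a prime power, for symmetric groups, appears in Ref. 18. Lemma 4.1 is in the spirit of the degree lower bounds for algebraic proofs of the parity principle (Ref. 19).

**6. Conclusion.** The choice of units can be removed from the ideal penalty function, and its conditioning made optimal, with $\min(d,p+1)$ extra Hessian-vector products. With sufficiently many constraints, no penalty rule with either property can halve this cost in the worst case. For infinitely many $d$, no saving is possible at all.

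These bounds concern rules which work at every regular point of every problem. Projecting one fixed vector onto the tangent space gives a formula with one probe, but it breaks down when that vector is normal to the constraints.

Three questions remain open here. Our proof gives no explicit $p_0$, although Corollary 2.1 shows that $p_0\ge\lfloor d/2\rfloor$. For general $d$ the bounds differ by a factor of less than two. Finally, we prove no lower bound for rules which are only approximately optimal in conditioning, and are neither scale free nor rotation invariant.
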